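\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TI}{\mathcal{I}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\sgn}{sgn}

\title[Influences of small coalitions]{Influences of small coalitions on Boolean functions: a sharp Kahn--Kalai--Linial inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The influence of a coalition of variables on a Boolean function is the probability that a random assignment of the other variables leaves the function undetermined. For nondecreasing functions it coincides with the weighted Banzhaf influence index. We prove that if, under a product distribution, every coalition of at most $k$ variables has influence less than $\tau<1$, where $k\leqslant 1/\tau$, then the sum of the individual influences is at least a constant times the variance times $\log(1/\tau)\log(2+k/\log(1/\tau))$. The case $k=1$ is the Kahn--Kalai--Linial inequality. For the uniform distribution and small $\tau$ the bound is optimal up to the constant. We deduce that, for the uniform distribution and $k\leqslant n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, the minimum over nearly balanced $n$-variable functions of the largest influence of $k$ variables has order $(k\log n/n)\log(2+k/\log n)$. In this range this closes the gap between the bounds of Kahn--Kalai--Linial and Ajtai--Linial. We also bound the threshold interval of a nondecreasing function in terms of the Shapley generalized values of its small coalitions.
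\end{abstract}

\maketitle

\section{Introduction}

Consider a Boolean function $f\colon\{0,1\}^n\to\{0,1\}$ and a coalition $S\subseteq N=\{1,\ldots,n\}$. Following Ben-Or and Linial \cite{BenLin90}, we call \emph{influence of $S$}, and denote by $I_f(S)$, the probability that $f$ is still nonconstant once the variables outside $S$ have received independent uniform values. If $f$ is a voting rule or a coin-flipping protocol, this is the probability that the members of $S$ can choose the outcome. The basic problem raised in \cite{BenLin90} is to make these influences as small as possible. In other words, one asks for the value of
$$
\rho(n,k) ~=~ \min_{f}\,\max_{|S|\leqslant k}\, I_f(S)\, ,
$$
where $f$ ranges over the \emph{nearly balanced} Boolean functions of $n$ variables, that is, those whose mean lies in $[\frac 13,\frac 23]$.

The theorem of Kahn, Kalai, and Linial \cite{KahKalLin88} and the tribes function of \cite{BenLin90} show that $\rho(n,1)$ has order $\log n/n$.\footnote{Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.} For larger coalitions, iterating that theorem gives a lower bound, and a construction of Ajtai and Linial \cite{AjtLin93} (see \cite{IvaVio24,Mek17} for explicit versions) gives an upper bound. For $k\leqslant n/\log n$ they read
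\begin{equation}\label{eq:gap}
c\,\frac{k\log n}{n} ~\leqslant~ \rho(n,k) ~\leqslant~ C\,\frac{k\log^2 n}{n}\, .
\end{equation}
Later work has dealt with coalitions of linear size \cite{BouKahKal14}, with larger alphabets \cite{BKKKL92,ChaGur26,Fri26}, and with other notions of influence of a set \cite{Prz24}. Stronger bounds on the sum of the individual influences are known under symmetry assumptions \cite{BouKal97,KKLMS20}. None of these results closes the gap in (\ref{eq:gap}).

For nondecreasing functions, $I_f(S)$ is the \emph{Banzhaf influence index} of $S$. Marichal and Mathonet \cite{MarMat14} derived this index and its weighted versions from a least squares problem and described all the linear relations among the influences of the various coalitions. The simplest one says that a pair has exactly the sum of the influences of its members. It is then natural to ask from which size on a well chosen coalition is guaranteed a larger order of influence per member than a single player. Linear relations cannot decide this, since they also hold for additive games. What is needed is an inequality that links coalitions to individuals and uses the fact that $f$ is Boolean.

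In this paper we establish such an inequality. It is stated in Section~\ref{sec:main} for an arbitrary product distribution (Theorem~\ref{thm:main}). In the uniform case it says that if $0<\tau<1$, $1\leqslant k\leqslant 1/\tau$, and $I_f(S)<\tau$ whenever $|S|\leqslant k$, then
\begin{equation}\label{eq:intro1}
\sum_{i\in N}I_f(\{i\}) ~\geqslant~ c\,\sigma^2(f)\,\log\frac{1}{\tau}\,\log\Big(2+\frac{k}{\log(1/\tau)}\Big)\, ,
\end{equation}
where $\sigma^2(f)$ is the variance of $f$. For $k=1$ this is a standard form of the Kahn--Kalai--Linial inequality \cite{KahKalLin88,Tal94}, and the new feature is the last factor. In Section~\ref{sec:cubes} we develop our main tool, an approximation of a density by a mixture of subcubes. In Section~\ref{sec:proof} we prove (\ref{eq:intro1}) by applying this tool to truncated and smoothed versions of the sets on which a given variable is pivotal. In Section~\ref{sec:rho} we show that (\ref{eq:intro1}) is optimal up to the constant for all small $\tau$ and all $k\leqslant 1/\tau$. We also prove that, for fixed $\varepsilon\in\left]0,1\right[$, large $n$, and $1\leqslant k\leqslant n^{1-\varepsilon}$,
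\begin{equation}\label{eq:intro2}
\rho(n,k) ~\asymp~ \frac{k\log n}{n}\,\log\Big(2+\frac{k}{\log n}\Big)\, ,
\end{equation}
with constants depending only on $\varepsilon$ (Theorem~\ref{thm:rho}). Thus neither bound in (\ref{eq:gap}) is the truth in general. In our range the lower one is tight exactly when $k=O(\log n)$, and the upper one exactly when $k=n^{\Omega(1)}$. We make no claim about coalitions of size $n^{1-o(1)}$. Finally, in Section~\ref{sec:appl} we bound the threshold interval of a nondecreasing function whose coalitions of size at most $k\leqslant 1/\tau$ have Shapley generalized values at most $\tau$. The case $k=1$ of this bound is a theorem of Kalai and Lifshitz \cite{KalLif25}.

\section{Weighted influences and the main inequality}\label{sec:main}

This section fixes the notation, states the main inequality, and reduces it to the non-weighted case.

Unless stated otherwise, $E$ denotes the expectation with respect to the uniform distribution on the variables of the function at hand. We write $\bfx^i$ for the point obtained from $\bfx\in\{0,1\}^n$ by changing its $i$th coordinate. For $g\colon\{0,1\}^n\to\R$ we set $\Delta_ig(\bfx)=g(\bfx\mid x_i=1)-g(\bfx\mid x_i=0)$ and
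$$
\TI(g) ~=~ \sum_{i\in N}E\big[|\Delta_ig|\big]\, ,\qquad \En(g) ~=~ \sum_{i\in N}E\big[(\Delta_ig)^2\big]\, .
$$
If $f$ is Boolean, then both $\TI(f)$ and $\En(f)$ equal $\sum_iI_f(\{i\})$, which is also the mean of the \emph{sensitivity} $s_f=\sum_i|\Delta_if|$.

We need a few standard facts (see, e.g., \cite{ODo14}). Expand $g=\sum_{T\subseteq N}\hat g(T)\, v_T$ in the orthonormal basis $v_T(\bfx)=\prod_{i\in T}(2x_i-1)$. Then
\begin{equation}\label{eq:energy}
\En(g) ~=~ 4\sum_{T\subseteq N}|T|\,\hat g(T)^2 ~\geqslant~ 4\,\sigma^2(g)\, .
\end{equation}
For $t>0$ let $P_tg=\sum_Te^{-t|T|}\,\hat g(T)\, v_T$. The number $P_tg(\bfx)$ is the mean of $g$ when the variables are independently set to one with probabilities $q_i=\frac 12+e^{-t}(x_i-\frac 12)$. Hence $P_t$ preserves order and expectation, and $\TI(P_tg)\leqslant\TI(g)$ because $\Delta_iP_t=e^{-t}P_t\Delta_i$. The Bonami--Beckner inequality gives
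\begin{equation}\label{eq:hyper}
E\big[(P_tg)^2\big] ~\leqslant~ E\big[|g|^{4/3}\big]^{3/2}\qquad\mbox{if $e^{-2t}=1/3$}\, .
\end{equation}
Moreover, for every Boolean function $f$ and every $\bfx$ we have
\begin{equation}\label{eq:grad}
\sum_{i\in N}\big(P_t\Delta_if(\bfx)\big)^2 ~\leqslant~ \frac{1}{1-e^{-2t}}\, .
\end{equation}
Indeed, the numbers $P_t\Delta_if(\bfx)$ are the slopes of the best affine approximation of $f$ under the product distribution with parameters $q_i$. The variance of this approximation is $\frac 14(1-e^{-2t})$ times the left-hand side of (\ref{eq:grad}), and it cannot exceed the variance of $f$, which is at most $\frac 14$.

Now let $\p\in\left]0,1\right[^n$ and suppose that the variables are independent, with $\Pr(x_i=1)=p_i$. Denote by $\sigma^2_{\p}(f)$ the variance of a Boolean function $f$, and by $I_{f,\p}(S)$ the probability that the variables outside $S$ leave $f$ undetermined. When $f$ is nondecreasing, $I_{f,\p}(S)$ is the weighted Banzhaf influence index $\Phi_{\mathrm{B},\p}(f,S)$; see \cite[\S 5.1]{MarMat14}. For $0<\tau<1$ and $k\geqslant 1$ we put
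$$
\Psi(\tau,k) ~=~ \log\frac{1}{\tau}\,\log\Big(2+\frac{k}{\log(1/\tau)}\Big)\, .
$$
For $k\leqslant 1/\tau$, this quantity is bounded when $\tau$ is bounded away from zero, and it is at most $\log^2(1/\tau)$ when $\tau$ is small.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $f\colon\{0,1\}^n\to\{0,1\}$, let $\p\in\left]0,1\right[^n$, let $0<\tau<1$, and let $k$ be an integer with $1\leqslant k\leqslant 1/\tau$. If $I_{f,\p}(S)<\tau$ for every $S\subseteq N$ with $|S|\leqslant k$, then
$$
\sum_{i\in N}I_{f,\p}(\{i\}) ~\geqslant~ c_0\,\sigma^2_{\p}(f)\,\Psi(\tau,k)\, .
$$
\end{theorem}

The weights can be removed by the binary encoding used in \cite{BKKKL92}.

\begin{lemma}\label{lem:reduction}
If Theorem~\ref{thm:main} holds for $\p=(\frac 12,\ldots,\frac 12)$, then it holds for every $\p$ with half the constant.
\end{lemma}

\begin{proof}
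All the quantities involved are continuous in $\p$ and the hypothesis is an open condition. We may therefore assume that $p_i=a_i/2^m$ with integers $a_i$ and $m$. Replace the variable $x_i$ with a block of $m$ uniform bits, and let $x_i=1$ when the integer written in this block is less than $a_i$. This turns $f$ into a Boolean function $F$ of $mn$ uniform bits with $\sigma^2(F)=\sigma^2_{\p}(f)$. A set of at most $k$ bits meets at most $k$ blocks, so its influence on $F$ is less than $\tau$. The $r$th most significant bit of block $i$ can affect $x_i$ only if the $r-1$ preceding bits agree with those of $a_i$. Its influence on $F$ is thus at most $2^{1-r}I_{f,\p}(\{i\})$. Hence $\TI(F)\leqslant 2\sum_iI_{f,\p}(\{i\})$, and it suffices to apply the theorem to $F$.
\end{proof}

\section{Approximation by mixtures of subcubes}\label{sec:cubes}

A \emph{subcube} $Q$ is a subset of $\{0,1\}^n$ obtained by prescribing the values of some variables. Their number is denoted by $\codim(Q)$, and $E[g\mid Q]$ stands for the mean of $g$ over $Q$. The aim of this section is to compare a density $\varphi^2$ with a mixture of uniform distributions on subcubes of small codimension.

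\begin{proposition}\label{prop:cubes}
Let $\varphi\colon\{0,1\}^n\to\left[0,\infty\right[$ and $M\geqslant 20$. There are weights $\omega(Q)\geqslant 0$, indexed by the subcubes, such that
\begin{equation}\label{eq:weights}
\sum_Q\omega(Q) ~=~ E[\varphi^2]\, ,\qquad \sum_Q\omega(Q)\codim(Q) ~\leqslant~ e^{5M}\,\En(\varphi)\, ,
\end{equation}
and, for every $g\colon\{0,1\}^n\to\left]0,\infty\right[$,
\begin{equation}\label{eq:cubes}
E[\varphi^2\log g] ~\leqslant~ \sum_Q\omega(Q)\log E[g\mid Q]+\frac{52}{M}\,\En(\varphi)+e^{-M}\,\TI(\varphi^2)\, .
\end{equation}
\end{proposition}

This statement is in the spirit of Friedgut's junta theorem \cite{Fri98} and of the questions and results on sets with small edge boundary in \cite{KahKal07,KeeLon18}. Decompositions of a measure into nearly product pieces appear, under different hypotheses, in \cite{Aus19,Eld18}. For our purpose it is essential that $\TI(\varphi^2)$ carries an exponentially small coefficient, because it will be much larger than $\En(\varphi)$.

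The proof treats the variables one at a time, and relies on the following inequalities for a single variable. Given $M\geqslant 20$, let $\xi$ be a random threshold with density $1/(M\xi)$ on $[e^{-2M},e^{-M}]$. For $y\in\R$ and $\beta\in[-1,1]$ define
$$
\eta(y) ~=~ \sgn(y)\,\EE\big[\max(|y|-\xi,0)\big]\, ,\qquad \beta' ~=~ \beta\,\Pr(\xi<|\beta|)\, ,\qquad \theta ~=~ \frac{20}{M}\, .
$$
Note that $|y-\eta(y)|\leqslant e^{-M}$. For a real random variable $V$ with finitely many values, set
$$
\Lambda(V,\beta) ~=~ \frac{1+\beta}{2}\,\log\EE[e^{V}]+\frac{1-\beta}{2}\,\log\EE[e^{-V}]\, .
$$
The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:shrink}
For every such $V$ and every $\beta\in[-1,1]$, we have
\begin{align}
\Lambda(\eta(V),\beta) ~&\leqslant~ \log\EE[\cosh V]+2\beta^2\,\one_{\{|\beta|>e^{-2M}\}}\, ,\label{eq:shrink1}\\
\Lambda(\eta(V),\beta) ~&\leqslant~ \theta\log\EE[\cosh V]+(1-\theta)\,\Lambda(V,\beta')+\frac{44}{M}\,\beta^2\, .\label{eq:shrink2}
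\end{align}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cubes}]
\emph{Step 1: construction of the weights.} We build a finite tree of \emph{pieces}. A piece of level $j$ is a pair $(Q,\psi)$, where $Q$ is a subcube of $\{0,1\}^j$ and $\psi$ is a nonnegative function of $x_{j+1},\ldots,x_n$. Pieces with $\psi=0$ are discarded. The root has level $0$ and function $\varphi$.

Let $(Q,\psi)$ be a piece of level $j-1<n$. Put $z=2x_j-1$ and $\bfy=(x_{j+1},\ldots,x_n)$. Since $\psi\geqslant 0$, we can write
$$
\psi ~=~ r\,(\cos\alpha+z\sin\alpha)\, ,
$$
where $r\geqslant 0$ and $\alpha\in[-\frac{\pi}{4},\frac{\pi}{4}]$ are functions of $\bfy$, with $\alpha=0$ where $r=0$. Setting $\beta=\sin 2\alpha$, we have $\psi^2=r^2(1+z\beta)$. We attach to the piece the function $B=\one_{\{|\beta|>e^{-2M}\}}$ and the number
\begin{equation}\label{eq:D}
D ~=~ E\big[(\Delta_j\psi)^2\big] ~=~ 4\,E[r^2\sin^2\alpha] ~\geqslant~ E[r^2\beta^2]\, .
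\end{equation}
The piece is \emph{of type I} if $E[r^2B]\leqslant e^{-M}E[r^2]$. Its children are then
$$
\big(Q\times\{0,1\},\, r\cos\alpha\big)\quad\mbox{and}\quad\big(Q\times\{0,1\},\, r\,|\sin\alpha|\big)\, .
$$
Otherwise it is \emph{of type II}, and its children are $(Q\times\{0,1\},\, r\sqrt{\theta})$ and
$$
\Big(Q\times\{1\},\, r\sqrt{(1-\theta)(1+\beta')/2}\Big)\, ,\qquad\Big(Q\times\{0\},\, r\sqrt{(1-\theta)(1-\beta')/2}\Big)\, .
$$
In both cases the squares of the children's functions add up to $r^2$. The sum of $E[\psi^2]$ over a level is therefore always $E[\varphi^2]$. At level $n$ the functions are constants, and we let $\omega(Q)$ be the sum of $\psi^2$ over the pieces of level $n$ whose subcube is $Q$. This gives the first relation in (\ref{eq:weights}). Below, a sum without an index runs over all the pieces of levels $0,\ldots,n-1$.

\emph{Step 2: energy.} We show that
\begin{equation}\label{eq:sumD}
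\sum D ~\leqslant~ \En(\varphi)\, .
\end{equation}
The children's functions are the components of $r\,\mathbf{u}(\alpha)$, where $\mathbf{u}(\alpha)$ is a unit vector of $\R^2$ or $\R^3$. We claim that
\begin{equation}\label{eq:contract}
\mathbf{u}(\alpha_1)\cdot\mathbf{u}(\alpha_2) ~\geqslant~ \cos(\alpha_1-\alpha_2)\, .
\end{equation}
This is clear for type I. For type II, define $\alpha'\in[-\frac{\pi}{4},\frac{\pi}{4}]$ by $\sin 2\alpha'=\beta'$. Then $\sqrt{1\pm\beta'}=\cos\alpha'\pm\sin\alpha'$, so the left-hand side of (\ref{eq:contract}) equals $\theta+(1-\theta)\cos(\alpha_1'-\alpha_2')$. The map $\beta\mapsto\beta'$ is continuous and piecewise smooth, with derivative between $0$ and $1+1/M$. As $\cos 2\alpha\leqslant\cos 2\alpha'$, the map $\alpha\mapsto\alpha'$ is $(1+1/M)$-Lipschitz as well. Since the sine is concave and increasing on $[0,\frac{\pi}{2}]$ and $(1-\theta)(1+1/M)^2\leqslant 1$, we get
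$$
(1-\theta)\,\sin^2\frac{\alpha_1'-\alpha_2'}{2} ~\leqslant~ \sin^2\frac{\alpha_1-\alpha_2}{2}\, ,
$$
which is (\ref{eq:contract}).

Now take two values of $\bfy$, with parameters $(r_1,\alpha_1)$ and $(r_2,\alpha_2)$. The squared difference of the corresponding values of $\psi$, averaged over $z$, is $r_1^2+r_2^2-2r_1r_2\cos(\alpha_1-\alpha_2)$. By (\ref{eq:contract}) this is at least $\|r_1\mathbf{u}(\alpha_1)-r_2\mathbf{u}(\alpha_2)\|^2$. Hence the values of $\En$ at the children add up to at most $\En(\psi)-D$. Summing over the tree yields (\ref{eq:sumD}).

For a piece of type II, (\ref{eq:D}) gives $D\geqslant e^{-4M}E[r^2B]\geqslant e^{-5M}E[r^2]$. Replacing such a piece with its children increases the sum of $E[\psi^2]\codim(Q)$ by at most $E[r^2]\leqslant e^{5M}D$, whereas a piece of type I leaves this sum unchanged. The second relation in (\ref{eq:weights}) thus follows from (\ref{eq:sumD}).

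\emph{Step 3: entropy.} For $h\geqslant 0$ let $\Ent(h)=E[h\log h]-E[h]\log E[h]\geqslant 0$. If $h_1,h_2,\ldots$ are the squares of the children's functions, we attach to the parent the number
$$
G ~=~ \sum_a\Ent(h_a)-\Ent(r^2) ~=~ \sum_aE\Big[h_a\log\frac{h_a\, E[r^2]}{r^2\, E[h_a]}\Big]\, .
$$
Each term of the last sum is $E[h_a]$ times a relative entropy, and so is nonnegative. From $\log(1+z\beta)\leqslant z\beta$ and (\ref{eq:D}) we obtain
$$
\Ent(\psi^2) ~=~ \Ent(r^2)+E\big[r^2(1+z\beta)\log(1+z\beta)\big] ~\leqslant~ \Ent(r^2)+D\, .
$$
Thus $G\leqslant\sum_a\Ent(h_a)-\Ent(\psi^2)+D$. The entropies vanish at level $n$, so summing over the tree gives
\begin{equation}\label{eq:sumG}
\sum G ~\leqslant~ \sum D ~\leqslant~ \En(\varphi)\, .
\end{equation}

Consider a piece of type I and let $h=r^2\sin^2\alpha$, so that $E[h]=D/4$. We keep only the term of $G$ that corresponds to $h$ and apply the Gibbs variational inequality with test function $MB$. Since $E[r^2e^{MB}]\leqslant 2E[r^2]$, this gives
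$$
G ~\geqslant~ M\,E[hB]-E[h]\log\frac{E[r^2e^{MB}]}{E[r^2]} ~\geqslant~ M\,E[hB]-\frac{D}{4}\, .
$$
As $r^2\beta^2\leqslant 4h$, every piece of type I satisfies
\begin{equation}\label{eq:typeI}
2\,E[r^2\beta^2B] ~\leqslant~ \frac{8G+2D}{M}\, .
\end{equation}

\emph{Step 4: proof of (\ref{eq:cubes}).} We define functions $U_n,\ldots,U_0$ on $\{0,1\}^n$ by downward induction, starting from $U_n=\log g$. Write $U_j=W_j+zV_j$, where $z=2x_j-1$ and $W_j,V_j$ do not depend on $x_j$, and put $U_{j-1}=W_j+z\,\eta(V_j)$. Then
\begin{equation}\label{eq:tele}
E\big[\varphi^2(U_j-U_{j-1})\big] ~=~ \frac 12\,E\big[\Delta_j(\varphi^2)\,(V_j-\eta(V_j))\big] ~\leqslant~ e^{-M}E\big[|\Delta_j(\varphi^2)|\big]\, .
\end{equation}
For a subcube $Q$ of $\{0,1\}^j$, let $E_Q$ denote averaging over $(x_1,\ldots,x_j)\in Q$ with the other variables fixed. Set
$$
F_j ~=~ \sum_{(Q,\psi)\text{ of level }j}E\big[\psi^2\log E_Q[e^{U_j}]\big]\, .
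$$
Thus $F_0=E[\varphi^2U_0]$ and $F_n=\sum_Q\omega(Q)\log E[g\mid Q]$.

Fix a piece $(Q,\psi)$ of level $j-1$ and a value of $\bfy$. Regard $V_j$ as a random variable $V$ on $Q$, for the probability distribution proportional to $e^{W_j}$, and put $b=\log E_Q[e^{W_j}]$. After averaging over $x_j$, the integrand that this piece contributes to $F_{j-1}$ at $\bfy$ is
$$
r^2\,\big(b+\Lambda(\eta(V),\beta)\big)\, .
$$
The integrands that its children contribute to $F_j$ add up to
$$
r^2\,\big(b+\log\EE[\cosh V]\big)\quad\mbox{or}\quad r^2\,\big(b+\theta\log\EE[\cosh V]+(1-\theta)\,\Lambda(V,\beta')\big)\, ,
$$
according to whether it has type I or type II. We use (\ref{eq:shrink1}) and (\ref{eq:typeI}) in the first case, and (\ref{eq:shrink2}) and (\ref{eq:D}) in the second. After averaging over $\bfy$, the contribution of the piece exceeds that of its children by at most $(8G+44D)/M$. By (\ref{eq:sumG}) it follows that $F_0\leqslant F_n+52\,\En(\varphi)/M$. Adding the inequalities (\ref{eq:tele}) for $j=1,\ldots,n$ gives (\ref{eq:cubes}).
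\end{proof}

\section{From pivotal variables to influential coalitions}\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}. If the variable $i$ is often pivotal on a subcube $Q$, then $i$ and the variables that define $Q$ form an influential coalition. This suggests applying Proposition~\ref{prop:cubes} to the functions $|\Delta_if|$. However, a bound on $\TI(f)$ does not control $\TI(|\Delta_if|)$, because of the points of very large sensitivity. Simply deleting these points could create a large new boundary. The following lemma provides a truncation that avoids this.

\begin{lemma}\label{lem:trunc}
Let $f$ be a Boolean function and let $A>0$. There are Boolean functions $h_i\leqslant|\Delta_if|$ $(i\in N)$ such that $h_i(\bfx)=|\Delta_if(\bfx)|$ whenever $s_f(\bfx)\leqslant A$ and $s_f(\bfx^i)\leqslant A$, and
$$
\sum_{i\in N}\TI(h_i) ~\leqslant~ 1088\, A\,\TI(f)\, .
$$
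\end{lemma}

\begin{proof}
By Brouwer's fixed point theorem, there is a function $a\colon\{0,1\}^n\to[0,1]$ such that
$$
a(\bfx) ~=~ \Big(1+\frac 1A\sum_{i\in N}|\Delta_if(\bfx)|\, a(\bfx^i)\Big)^{-1}
$$
for every $\bfx$. In particular, $a(\bfx)\geqslant\frac 12$ if $s_f(\bfx)\leqslant A$. The function $b_i(\bfx)=a(\bfx)\, a(\bfx^i)\,|\Delta_if(\bfx)|$ does not depend on $x_i$, and
\begin{equation}\label{eq:bi}
\sum_{i\in N}b_i ~=~ A\,(1-a) ~\leqslant~ A\, .
\end{equation}

We first show that $\TI(a)\leqslant 4\,\TI(f)$. Fix $j\in N$ and let $\gamma(\bfx)=\sgn(a(\bfx)-a(\bfx^j))$. Using (\ref{eq:bi}), and then the change of variable $\bfx\mapsto\bfx^i$ in the $i$th term, we get
$$
A\, E\big[|\Delta_ja|\big] ~=~ \sum_{i\in N}E\Big[\frac{\gamma(\bfx)+\gamma(\bfx^i)}{2}\,\big(b_i(\bfx^j)-b_i(\bfx)\big)\Big]\, .
$$
Suppose that $|\Delta_if(\bfx)|=|\Delta_if(\bfx^j)|$. If $\gamma(\bfx)+\gamma(\bfx^i)>0$, then both signs are nonnegative, whence $b_i(\bfx)\geqslant b_i(\bfx^j)$. If $\gamma(\bfx)+\gamma(\bfx^i)<0$, the reverse inequality holds. The integrand is therefore nonpositive at such points. At every other point exactly one of $\Delta_if(\bfx)$ and $\Delta_if(\bfx^j)$ vanishes, so that
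$$
A\, E\big[|\Delta_ja|\big] ~\leqslant~ 2\sum_{i\in N}E\big[b_i(\bfx)\,\one_{\{\Delta_if(\bfx^j)=0\}}\big]\, .
$$
If $\Delta_if(\bfx)\neq 0$ and $\Delta_if(\bfx^j)=0$, then $\Delta_jf$ is nonzero at $\bfx$ or at $\bfx^i$. This happens for at most $s_f(\bfx)+s_f(\bfx^i)$ values of $j$. Summing over $j$ and using (\ref{eq:bi}) again, we find
$$
A\,\TI(a) ~\leqslant~ 4\, E\Big[s_f\sum_{i\in N}b_i\Big] ~\leqslant~ 4A\,\TI(f)\, .
$$

Since $\TI(a)=\int_0^1\TI(\one_{\{a>y\}})\, dy$, there is $y\in\left]\frac 14,\frac 12\right[$ such that the Boolean function $g=\one_{\{a>y\}}$ satisfies $\TI(g)\leqslant 16\,\TI(f)$. Define $h_i(\bfx)=g(\bfx)\, g(\bfx^i)\,|\Delta_if(\bfx)|$. As $g=1$ wherever $s_f\leqslant A$, only the last assertion of the lemma remains to be checked. We have $h_i\leqslant 16\, b_i$, and so $\sum_ih_i\leqslant 16A$. If $h_i(\bfx)=1$ and $h_i(\bfx^j)=0$, then $\Delta_jf$ or $\Delta_jg$ is nonzero at $\bfx$ or at $\bfx^i$. Hence
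$$
\TI(h_i) ~=~ 2\sum_{j\in N}\Pr\big(h_i(\bfx)=1,\, h_i(\bfx^j)=0\big) ~\leqslant~ 4\, E\big[h_i\,(s_f+s_g)\big]\, .
$$
The sum over $i$ is at most $4\cdot 16A\cdot 17\,\TI(f)$, as required.
\end{proof}

We next smooth the truncated functions and check that they keep enough mass. The estimate of the discarded part through the square root of the sensitivity follows a line of argument familiar from \cite{EldGro22,Tal93}.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $L_0$ such that the following holds for $L\geqslant L_0$. Let $f$ be a nonconstant Boolean function, put $d=\TI(f)/\sigma^2(f)$ and $K=d/L$, and assume that $d\leqslant L^2$ and that $I_f(\{i\})\leqslant e^{-L}$ for all $i\in N$. Then $K\geqslant\frac 15$. Moreover, there are $t>0$ and Boolean functions $h_i\leqslant|\Delta_if|$ such that the functions $\varphi_i=P_th_i$ and the number $Z=\sum_iE[\varphi_i^2]$ satisfy $Z>0$ and
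$$
\sum_{i\in N}E[\varphi_i] \leqslant 300\, L^2Z\, ,\qquad\sum_{i\in N}\En(\varphi_i) \leqslant 5\, dZ\, ,\qquad\sum_{i\in N}\TI(\varphi_i^2) \leqslant e^{16+16K}LZ\, .
$$
\end{lemma}

\begin{proof}
We abbreviate $\TI(f)$ to $\TI$ and $\sigma^2(f)$ to $\sigma^2$. By (\ref{eq:energy}) we have $d\geqslant 4$. To choose $t$, consider $W(t)=\sum_{T\neq\varnothing}e^{-2t|T|}\hat f(T)^2$ and
$$
H(t) ~=~ \sum_{i\in N}E\big[(P_t\Delta_if)^2\big] ~=~ 4\sum_{T\subseteq N}|T|\, e^{-2t(|T|-1)}\hat f(T)^2 ~\geqslant~ -2\,W'(t)\, .
$$
When $e^{-2t}=1/3$, inequality (\ref{eq:hyper}) gives $H(t)\leqslant\sum_iI_f(\{i\})^{3/2}\leqslant e^{-L/2}\,\TI$. Hence, for $L_0$ large enough,
$$
4\sum_{1\leqslant|T|\leqslant L/5}\hat f(T)^2 ~\leqslant~ 3^{L/5}e^{-L/2}L^2\sigma^2 ~\leqslant~ \sigma^2\, ,
$$
and so $W(5/L)\leqslant(\frac 14+e^{-2})\,\sigma^2<0.4\,\sigma^2$. On the other hand, Jensen's inequality and (\ref{eq:energy}) give $W(1/d)\geqslant e^{-1/2}\sigma^2>0.6\,\sigma^2$. It follows that $1/d<5/L$, that is, $K>\frac 15$, and that
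$$
\int_{1/d}^{5/L}H(t)\, dt ~>~ 0.4\,\sigma^2 ~>~ \int_{1/d}^{\infty}\frac{\TI}{3\,(td)^2}\, dt\, .
$$
We can therefore fix $t=u/d$, with $1\leqslant u\leqslant 5K$, such that $H=H(t)\geqslant\TI/(3u^2)$.

Let $h_i$ be given by Lemma~\ref{lem:trunc} with $A=144\, u^4d$. By (\ref{eq:grad}) we have $\sum_i(P_{2t}\Delta_if)^2\leqslant(1-e^{-4/d})^{-1}\leqslant d$ at every point. Neither $\Delta_if$ nor $P_{2t}\Delta_if$ depends on $x_i$, so the Cauchy--Schwarz inequality yields
\begin{align*}
\sum_{i\in N}E\big[(1-h_i)\,|\Delta_if|\,|P_{2t}\Delta_if|\big] ~&\leqslant~ 2\, E\Big[\one_{\{s_f>A\}}\sum_{i\in N}|\Delta_if|\,|P_{2t}\Delta_if|\Big]\\
&\leqslant~ 2\sqrt{d}\, E\big[\one_{\{s_f>A\}}\sqrt{s_f}\big] ~\leqslant~ 2\,\TI\sqrt{d/A} ~\leqslant~ \frac H2\, .
\end{align*}
Since $H=\sum_iE[\Delta_if\cdot P_{2t}\Delta_if]$ and $|P_t(h_i\Delta_if)|\leqslant\varphi_i$, we deduce that
$$
\frac H2 ~\leqslant~ \sum_{i\in N}E\big[P_t(h_i\Delta_if)\cdot P_t\Delta_if\big] ~\leqslant~ \sqrt{ZH}\, .
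$$
Thus $Z\geqslant H/4>0$ and
\begin{equation}\label{eq:mass}
\sum_{i\in N}E[\varphi_i] ~=~ \sum_{i\in N}E[h_i^2] ~\leqslant~ \TI ~\leqslant~ 12\, u^2Z\, .
\end{equation}
The first bound of the lemma follows, because $u\leqslant 5K\leqslant 5L$.

For the second bound, choose a pair $(i,T)$ with probability $\hat\varphi_i(T)^2/Z$. By (\ref{eq:mass}) the mean of $e^{2t|T|}$ is at most $12u^2$. Jensen's inequality and (\ref{eq:energy}) then give
$$
\sum_{i\in N}\En(\varphi_i) ~\leqslant~ 4Z\,\frac{\log(12u^2)}{2t} ~=~ 2\, dZ\,\frac{\log(12u^2)}{u} ~\leqslant~ 5\, dZ\, ,
$$
as the last fraction decreases for $u\geqslant 1$. Finally, $0\leqslant\varphi_i\leqslant 1$ implies $\TI(\varphi_i^2)\leqslant 2\,\TI(\varphi_i)\leqslant 2\,\TI(h_i)$. By Lemma~\ref{lem:trunc} and (\ref{eq:mass}),
$$
\sum_{i\in N}\TI(\varphi_i^2) ~\leqslant~ 2176\cdot 144\cdot 12\, u^6dZ ~\leqslant~ e^{16}u^6dZ\, .
$$
The third bound now follows from $u^6\leqslant e^{3u}\leqslant e^{15K}$ and $d\leqslant e^KL$.
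\end{proof}

We can now combine Lemma~\ref{lem:smooth} with Proposition~\ref{prop:cubes}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} we may assume that $\p=(\frac 12,\ldots,\frac 12)$, and clearly also that $f$ is nonconstant. Put $L=\log(1/\tau)$, $d=\TI(f)/\sigma^2(f)$, and $K=d/L$. We must show that $d\geqslant c\,\Psi(\tau,k)$. When $L$ is bounded this follows from $d\geqslant 4$. We may thus assume that $L$ exceeds a large absolute constant. Then $\Psi(\tau,k)\leqslant L^2$, so we may also assume that $d\leqslant L^2$.

Take $t$, $h_i$, $\varphi_i$, and $Z$ from Lemma~\ref{lem:smooth} and ignore the indexes $i$ for which $h_i$ is identically zero. For the other ones we have $0<\varphi_i\leqslant 1$. Jensen's inequality gives, for large $L$,
$$
\frac 1Z\sum_iE\Big[\varphi_i^2\log\frac{1}{\varphi_i}\Big] ~\leqslant~ \log\Big(\frac 1Z\sum_iE[\varphi_i]\Big) ~\leqslant~ \log(300\, L^2) ~\leqslant~ \frac{L}{10}\, .
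$$
Let $M=2600\, K$. Since $K\geqslant\frac 15$, we have $M\geqslant 20$ and
$$
\frac{52}{M}\sum_i\En(\varphi_i) ~\leqslant~ \frac{LZ}{10}\, ,\qquad e^{-M}\sum_i\TI(\varphi_i^2) ~\leqslant~ \frac{LZ}{10}\, .
$$
Apply Proposition~\ref{prop:cubes} with $\varphi=g=\varphi_i$ and call the resulting weights $\omega_i$. If the pair $(i,Q)$ is chosen with probability $\omega_i(Q)/Z$, then
$$
\EE\Big[\log\frac{1}{E[\varphi_i\mid Q]}\Big] ~\leqslant~ \frac{3L}{10}\qquad\mbox{and}\qquad\EE[\codim(Q)] ~\leqslant~ 5\, e^{5M}d\, .
$$
Both random variables are nonnegative. By Markov's inequality, some pair $(i,Q)$ satisfies both $E[\varphi_i\mid Q]>e^{-L}=\tau$ and $\codim(Q)\leqslant 10\, e^{5M}d$.

Let $S$ consist of $i$ and of the variables prescribed in $Q$. Let $\chi$ be the indicator of the event that the variables outside $S$ leave $f$ undetermined. Then $h_i\leqslant|\Delta_if|\leqslant\chi$, and $P_t\chi$ does not depend on the variables in $S$. Therefore
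$$
\tau ~<~ E[\varphi_i\mid Q] ~\leqslant~ E[P_t\chi\mid Q] ~=~ E[\chi] ~=~ I_f(S)\, .
$$
By hypothesis we must have $|S|>k$, whence $k\leqslant\codim(Q)\leqslant 10\, Ke^{13000K}L$. As $K\geqslant\frac 15$, this implies $\log(2+k/L)\leqslant CK$, that is, $\Psi(\tau,k)\leqslant Cd$.
\end{proof}

\section{The least influence of coalitions of a given size}\label{sec:rho}

We now return to the quantity $\rho(n,k)$ and prove (\ref{eq:intro2}). Set
$$
\lambda(n,k) ~=~ \log n\,\log\Big(2+\frac{k}{\log n}\Big)\, .
$$

\begin{theorem}\label{thm:rho}
There are absolute constants $c,C>0$ such that, for every $\varepsilon\in\left]0,1\right[$, every $n\geqslant n_0(\varepsilon)$, and every integer $k$ with $1\leqslant k\leqslant n^{1-\varepsilon}$,
$$
c\,\varepsilon^2\,\frac{k\,\lambda(n,k)}{n} ~\leqslant~ \rho(n,k) ~\leqslant~ C\,\frac{k\,\lambda(n,k)}{n}\, .
$$
The upper bound is achieved by a nondecreasing function.
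\end{theorem}

The two bounds are proved in the next two subsections.

\subsection{Finding an influential coalition}

We use half of the coalition to reach a restriction of $f$ with small individual influences, as in the greedy argument of \cite{KahKalLin88}. We then apply Theorem~\ref{thm:main} to this restriction.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rho}]
Every Boolean function can be replaced with a nondecreasing one that has the same mean and in which no coalition has a larger influence (see \cite{BenLin90,KahKalLin88} or \cite[Claim~2.2]{ChaGur26}). So let $f$ be nondecreasing and nearly balanced, and put $\rho=\max_{|S|\leqslant k}I_f(S)$. We may assume that $\rho\leqslant k\,\lambda(n,k)/n$. For large $n$ we then have $\rho<\tau$, where $\tau=n^{-\varepsilon/2}$.

Let $r=\lceil k/2\rceil$ and $f_0=f$. For $0\leqslant j<r$, obtain $f_{j+1}$ from $f_j$ by setting to one a variable of largest influence on $f_j$. We still regard these as functions of $n$ variables. Since $f_j$ is nondecreasing, its mean increases by half of that influence, so $E[f_{j+1}]-E[f_j]\geqslant\TI(f_j)/(2n)$. As $E[f_r]-E[f]\leqslant\rho$, there is $j\leqslant r-1$ such that
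$$
\TI(f_j) ~\leqslant~ \frac{2n\rho}{r} ~\leqslant~ \frac{4n\rho}{k}\, .
$$
The mean of $f_j$ lies in $[\frac 13,\frac 23+\tau]$, so $\sigma^2(f_j)\geqslant\frac 15$ for large $n$. If $R$ is the set of variables fixed in $f_j$ and $|S|\leqslant r$, then $|S\cup R|\leqslant k$ and $I_{f_j}(S)\leqslant I_f(S\cup R)<\tau$. Theorem~\ref{thm:main} thus applies to $f_j$ with $k'=\min(r,\lfloor 1/\tau\rfloor)$ and gives $4n\rho/k\geqslant c_0\Psi(\tau,k')/5$.

If $k'=r$, then $k'/\log(1/\tau)\geqslant k/\log n$, and so $\Psi(\tau,k')\geqslant\frac{\varepsilon}{2}\,\lambda(n,k)$. Otherwise $\Psi(\tau,k')\geqslant\frac{\varepsilon^2}{8}\log^2n\geqslant\frac{\varepsilon^2}{8}\,\lambda(n,k)$ for large $n$. The lower bound follows in both cases.
\end{proof}

\subsection{Functions with small influences}

For $k>n^{1/10}$ the quantity $\lambda(n,k)$ has order $\log^2n$, and the upper bound is known. Indeed, by \cite[Theorem~1.2]{Mek17}, which is a monotone version of the result of \cite{AjtLin93}, there is a nondecreasing Boolean function $f$ with mean in $[0.4,0.6]$ such that $I_f(S)\leqslant C\,|S|\log^2n/n$ for all $S$.

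For smaller $k$ we use a random formula of depth three, as Ajtai and Linial did, but we adapt the length of its clauses to $k$. The next proposition completes the proof of Theorem~\ref{thm:rho}.

\begin{proposition}\label{prop:constr}
For every large enough $n$ and every $k$ with $1\leqslant k\leqslant n^{1/10}$, there is a nondecreasing Boolean function $f$ of $n$ variables such that $\frac 13\leqslant E[f]\leqslant\frac 12$ and $I_f(S)\leqslant C\,|S|\,\lambda(n,k)/n$ whenever $|S|\leqslant k$.
\end{proposition}

\begin{proof}
Let $b=2^w$ be the least power of two with $b\geqslant 20\,(2+k/\log n)$, and set
$$
q=\lceil 4b\log n\rceil\, ,\qquad\ell=qw\, ,\qquad\kappa=(1-1/b)^q\, ,\qquad m=\lfloor 1/(2\kappa)\rfloor\, .
$$
Then $b\geqslant 64$, $w\log n\leqslant C\lambda(n,k)$, $\kappa\leqslant n^{-4}$, and $\ell\leqslant n^{1/9}$ for large $n$. Independently for $a=1,\ldots,m$, choose a uniformly random subset $N_a\subseteq N$ of size $\ell$ and split it into $q$ blocks of size $w$. Let $F_a(\bfx)=1$ if each of these blocks contains a variable equal to one, and $F_a(\bfx)=0$ otherwise. Thus $E[F_a]=\kappa$. Define $f=\max_aF_a$.

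With probability tending to one, the following two properties hold.
\begin{enumerate}
\item[(i)] Every element of $N$ lies in at most $2m\ell/n$ of the sets $N_a$, and every pair lies in at most $2m\ell^2/n^2$ of them.
\item[(ii)] We have $\sum_{a<a'}\big(2^{|N_a\cap N_{a'}|}-1\big)\leqslant m^2/10$.
\end{enumerate}
Property (i) follows from Chernoff's bound, since $m\geqslant n^4/3$. Property (ii) follows from Markov's inequality, since the mean of $2^{|N_a\cap N_{a'}|}$ given $N_a$ is $\sum_{T\subseteq N_a}\Pr(T\subseteq N_{a'})\leqslant(1+\ell/n)^{\ell}=1+o(1)$. We fix sets with both properties.

Let $F_a^S$ be obtained from $F_a$ by setting the variables in $S$ to one. This affects at most $|S\cap N_a|$ blocks, so
\begin{equation}\label{eq:boost}
E[F_a^S] ~\leqslant~ \kappa\,(1-1/b)^{-|S\cap N_a|}\, .
\end{equation}
In particular, $E[F_aF_{a'}]\leqslant E[F_a]\, E[F_{a'}^{N_a}]\leqslant\kappa^2\, 2^{|N_a\cap N_{a'}|}$. By (ii) and Bonferroni's inequality,
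$$
\frac 12 ~\geqslant~ m\kappa ~\geqslant~ E[f] ~\geqslant~ m\kappa-\frac 35\,(m\kappa)^2 ~\geqslant~ \frac 13\, .
$$

Now let $1\leqslant|S|\leqslant k$. If $f$ is undetermined, then so is some $F_a$ for which $N_a$ meets $S$. When $|S\cap N_a|=1$, we have $I_{F_a}(S)=2\kappa/(b-1)$. In all cases (\ref{eq:boost}) gives
\begin{equation}\label{eq:boost2}
I_{F_a}(S) ~\leqslant~ E[F_a^S] ~\leqslant~ \kappa\, e^{2k/b} ~\leqslant~ \kappa\, n^{1/10}\, .
\end{equation}
Using (i) and $\ell/(b-1)\leqslant 5w\log n$, we conclude that
$$
I_f(S) ~\leqslant~ |S|\,\frac{2m\ell}{n}\,\frac{2\kappa}{b-1}+\frac{k^2m\ell^2}{n^2}\,\kappa\, n^{1/10} ~\leqslant~ \frac{10\,|S|\, w\log n+1}{n}\, ,
$$
which is the required bound.
\end{proof}

The same functions show that the main inequality cannot be improved, apart from its constant.

\begin{corollary}\label{cor:sharp}
For every small enough $\tau>0$ and every integer $k$ with $1\leqslant k\leqslant 1/\tau$, there is a nondecreasing nearly balanced function $f$ such that $I_f(S)<\tau$ whenever $|S|\leqslant k$, and $\TI(f)\leqslant C\,\Psi(\tau,k)$.
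\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:constr} with $n=\lceil\tau^{-10}\rceil$. Then $\TI(f)\leqslant C\lambda(n,k)\leqslant C\,\Psi(\tau,k)$, and $Ck\,\lambda(n,k)/n<\tau$ for small $\tau$.
\end{proof}

\section{Application and final remarks}\label{sec:appl}

We close with an application to threshold intervals, a consequence for the functions that nearly attain the Kahn--Kalai--Linial bound, and a comment on the range of our results.

\subsection{Shapley generalized values and threshold intervals}

Let $f$ be a nonconstant nondecreasing Boolean function, for instance a voting rule or the structure function of a system. Let $\mu_f(p)$ be its mean when each variable independently equals one with probability $p$. For $0<\delta\leqslant\frac 14$, the \emph{$\delta$-threshold interval} of $f$ is the set of those $p$ for which $\delta\leqslant\mu_f(p)\leqslant 1-\delta$. Write $\Phi_p(f,S)$ for $\Phi_{\mathrm{B},(p,\ldots,p)}(f,S)$. As shown in \cite[\S 3]{MarMat14}, the \emph{Shapley generalized value} of $S$ (see \cite{MarKojFuj07}) is
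$$
\Phi_{\mathrm{Sh}}(f,S) ~=~ \int_0^1\Phi_p(f,S)\, dp\, .
$$

Kalai \cite{Kal04} proved that the threshold interval is short when all players have small Shapley values. Kalai and Lifshitz \cite{KalLif25} obtained the bound $O(1/\log(1/\tau))$ when these values are at most $\tau$. Information on coalitions yields a further factor.

\begin{theorem}\label{thm:shapley}
Let $f$ be a nonconstant nondecreasing Boolean function, let $0<\tau<1$, and let $k$ be an integer with $1\leqslant k\leqslant 1/\tau$. If $\Phi_{\mathrm{Sh}}(f,S)\leqslant\tau$ whenever $|S|\leqslant k$, then for $0<\delta\leqslant\frac 14$ the $\delta$-threshold interval of $f$ has length at most $C\log(1/\delta)/\Psi(\tau,k)$.
\end{theorem}

\begin{proof}
We may assume that $\tau$ is small, since otherwise $\Psi(\tau,k)$ is bounded. Put $\mu=\mu_f$ and $h=\tau^{1/2}$. Given $S$ with $|S|\leqslant k$, let $\mu^+(p)$ and $\mu^-(p)$ be the means of $f$ after the variables in $S$ are set to one and to zero, respectively. The three functions $\mu^-\leqslant\mu\leqslant\mu^+$ are nondecreasing, and $\Phi_p(f,S)=\mu^+(p)-\mu^-(p)$. For $p\in[h,1-h]$ it follows that
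$$
h\,\big(\mu^+(p)-\mu(p+h)\big)+h\,\big(\mu(p-h)-\mu^-(p)\big) ~\leqslant~ \int_{p-h}^{p+h}\Phi_y(f,S)\, dy ~\leqslant~ \tau\, .
$$
Hence $\Phi_p(f,S)\leqslant h+\mu(p+h)-\mu(p-h)$, and this bound does not depend on $S$. The integral of $\mu(p+h)-\mu(p-h)$ over $[h,1-h]$ is at most $2h$. By Markov's inequality there is a set $X\subseteq[0,1]$ of measure at most $4\tau^{1/4}$ such that
$$
\Phi_p(f,S) ~\leqslant~ 2\tau^{1/4} ~<~ \tau^{1/5}\qquad\mbox{for all $p\notin X$ and all $|S|\leqslant k$}\, .
$$

Let $k'=\min(k,\lfloor\tau^{-1/5}\rfloor)$. Then $\Psi(\tau^{1/5},k')\geqslant\Psi(\tau,k)/30$. This is clear if $k'=k$, and otherwise the left-hand side is at least $\log^2(1/\tau)/30$. By the chain rule, $\mu'(p)=\sum_i\Phi_p(f,\{i\})$. Theorem~\ref{thm:main} therefore shows that the nondecreasing function $\log(\mu/(1-\mu))$ has derivative at least $c\,\Psi(\tau,k)$ outside $X$. Over the $\delta$-threshold interval this function increases by at most $2\log(1/\delta)$. The length of the interval is thus at most $4\tau^{1/4}+C\log(1/\delta)/\Psi(\tau,k)$. The first term is absorbed by the second, because $\Psi(\tau,k)\leqslant\log^2(1/\tau)$.
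\end{proof}

The dependence on $\tau$ and $k$ is again the right one.

\begin{proposition}
For every small enough $\tau>0$ and every integer $k$ with $1\leqslant k\leqslant 1/\tau$, some function satisfying the hypotheses of Theorem~\ref{thm:shapley} has a $\frac 14$-threshold interval of length at least $c/\Psi(\tau,k)$.
\end{proposition}

\begin{proof}
Take $n=\lceil\tau^{-10}\rceil$ and keep the notation of the proof of Proposition~\ref{prop:constr}. Let $g$ be the maximum of $f$ and of the indicator of $\sum_ix_i>n/2$, and let $|S|\leqslant k$. For $p\leqslant\frac 12$, monotonicity, property (i), and (\ref{eq:boost2}) give
$$
\Phi_p(f,S) ~\leqslant~ \sum_{a:\, N_a\cap S\neq\varnothing}E[F_a^S] ~\leqslant~ \frac{k\ell\, n^{1/10}}{n} ~\leqslant~ n^{-1/2}\, .
$$
Suppose that $|p-\frac 12|\geqslant n^{-1/3}$. By Hoeffding's inequality, with probability at least $1-1/n$ the difference $\sum_ix_i-n/2$ has the sign of $p-\frac 12$, whatever the values of the variables in $S$. Hence $\Phi_p(g,S)\leqslant n^{-1/2}+1/n$ for such $p$, and $\Phi_{\mathrm{Sh}}(g,S)\leqslant 3n^{-1/3}\leqslant\tau$. We also see that $\mu_g(p)\leqslant\frac 12+1/n$ for $p\leqslant\frac 12-n^{-1/3}$.

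The mean of $F_a$ at parameter $p$ is $\kappa(p)=(1-(1-p)^w)^q$. For $\frac 12-\frac{1}{4w}\leqslant p\leqslant\frac 12$ we have $(1-p)^{w-1}\leqslant 2\sqrt{e}/b$, so the derivative of $\log\kappa(p)$ is at most $15\, w\log n$. In this range,
$$
\mu_g(p) ~\geqslant~ \mu_f(p) ~\geqslant~ E[f]-m\,\big(\kappa-\kappa(p)\big) ~\geqslant~ \frac 13-\frac{15}{2}\,\Big(\frac 12-p\Big)\, w\log n\, .
$$
The $\frac 14$-threshold interval of $g$ therefore contains all $p$ with $n^{-1/3}\leqslant\frac 12-p\leqslant 1/(90\, w\log n)$. It remains to note that $w\log n\leqslant C\,\Psi(\tau,k)$.
\end{proof}

\subsection{Near-extremal functions for individual influences}

In the tribes function every player has influence $O(\log n/n)$, yet a single tribe of about $\log_2n$ players has constant influence. A weak form of this phenomenon is unavoidable. Fix $K,\delta>0$, let $n$ be large, and let $f$ be a nonconstant Boolean function with $\TI(f)\leqslant K\sigma^2(f)\log n$. For $\tau=n^{-\delta}$ and $k=\lceil\delta\, e^{K/(c_0\delta)}\log n\rceil$ we have $k\leqslant 1/\tau$ and $c_0\Psi(\tau,k)>K\log n$. By Theorem~\ref{thm:main}, some coalition of at most $k=O(\log n)$ players has influence at least $n^{-\delta}$.

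\subsection{Larger coalitions}

The proof of the lower bound in Theorem~\ref{thm:rho} uses the assumption $k\leqslant n^{1-\varepsilon}$ to ensure that $\log(1/\tau)$ has order $\log n$. For $k=n^{1-o(1)}$ this fails, and our argument does not give a matching lower bound. In particular, the results above do not determine how many players are needed to reach a constant influence.

\appendix
\section{Proof of Lemma~\ref{lem:shrink}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Define real numbers $a$ and $m$ by $\EE[e^{\pm V}]=e^{a\pm m}$. For every $y\in\R$ we then have
$$
\Lambda(V,\beta) ~=~ a+\beta m\qquad\mbox{and}\qquad\log\EE[\cosh(V-y)] ~=~ a+\log\cosh(m-y)\, .
$$
We will use the elementary inequalities
\begin{equation}\label{eq:elem}
ym ~\leqslant~ \log\cosh m+y^2\quad(|y|\leqslant 1)\, ,\qquad\min(m^2,|m|) ~\leqslant~ \frac 52\,\log\cosh m\, .
\end{equation}
The first holds because $\sup_m(ym-\log\cosh m)=\frac 12\sum_{\pm}(1\pm y)\log(1\pm y)\leqslant y^2$. The second holds because, for $m>0$, the ratio $(\log\cosh m)/m^2$ decreases, the ratio $(\log\cosh m)/m$ increases, and $\log\cosh 1>\frac 25$.

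For a fixed value of $\xi$, let $V_{\xi}=\sgn(V)\max(|V|-\xi,0)$. The functional $\Lambda(\,\cdot\,,\beta)$ is convex, so $\Lambda(\eta(V),\beta)$ is at most the average of $\Lambda(V_{\xi},\beta)$ over $\xi$. We bound the latter in two ways. First,
\begin{equation}\label{eq:A}
\Lambda(V_{\xi},\beta) ~\leqslant~ a+\beta m+\xi\,|\beta|\, .
\end{equation}
Indeed, $e^{2a}=\EE[\cosh(V-\tilde V)]$, where $\tilde V$ is an independent copy of $V$. As $V_{\xi}$ is a $1$-Lipschitz function of $V$, passing from $V$ to $V_{\xi}$ does not increase $a$. As $|V_{\xi}-V|\leqslant\xi$, it changes $m$ by at most $\xi$. Second,
\begin{equation}\label{eq:B}
\Lambda(V_{\xi},\beta) ~\leqslant~ a+\log\cosh(m-y)\qquad\mbox{if $|\beta|+|y|\leqslant\xi$}\, .
\end{equation}
To see this, note that $\Lambda(V_{\xi},\beta)\leqslant\log\EE[\cosh V_{\xi}+\beta\sinh V_{\xi}]$ by concavity of the logarithm. Where $V_{\xi}=0$, the integrand equals $1\leqslant\cosh(V-y)$. Elsewhere we have $|V-y|\geqslant|V_{\xi}|+|\beta|$, and the convexity of $\cosh$ again shows that the integrand is at most $\cosh(V-y)$.

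We now prove (\ref{eq:shrink1}). If $\xi\geqslant|\beta|$, then (\ref{eq:B}) with $y=0$ gives $\Lambda(V_{\xi},\beta)\leqslant\log\EE[\cosh V]$. The case $\xi<|\beta|$ occurs only when $|\beta|>e^{-2M}$, and then (\ref{eq:A}) and (\ref{eq:elem}) give $\Lambda(V_{\xi},\beta)\leqslant\log\EE[\cosh V]+2\beta^2$.

To prove (\ref{eq:shrink2}), put $R=\Lambda(\eta(V),\beta)-a-\beta'm$. The inequality to be shown reads
\begin{equation}\label{eq:goal}
R+\theta\beta'm ~\leqslant~ \theta\log\cosh m+\frac{44}{M}\,\beta^2\, .
\end{equation}
Suppose first that $|\beta|>\frac 12$. Then $\beta'=\beta$ and $\EE[\xi]\leqslant e^{-M}/M\leqslant|\beta|/M$, so (\ref{eq:A}) gives $R\leqslant\beta^2/M$. By (\ref{eq:elem}) we have $\theta\beta m\leqslant\theta\log\cosh m+20\beta^2/M$, and (\ref{eq:goal}) follows.

Suppose now that $|\beta|\leqslant\frac 12$, and let $u=|\beta|+|m|$. For every $\xi$ we have
$$
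\Lambda(V_{\xi},\beta) ~\leqslant~ a+\beta m\,\one_{\{\xi<|\beta|\}}+\xi u\,\one_{\{\xi<u\}}\, .
$$
For $\xi<|\beta|$ this follows from (\ref{eq:A}). For $|\beta|\leqslant\xi<u$ it follows from (\ref{eq:A}) and $\beta m\leqslant\xi\,|m|$. For $\xi\geqslant u$ it is (\ref{eq:B}) with $y=m$. Averaging over $\xi$ and using (\ref{eq:elem}), we obtain
$$
R ~\leqslant~ \frac{u\min(u,1)}{M} ~\leqslant~ \frac{4\beta^2+4\min(m^2,|m|)}{M} ~\leqslant~ \frac{4\beta^2}{M}+\frac{\theta}{2}\,\log\cosh m\, .
$$
Finally, (\ref{eq:elem}) with $y=2\beta'$ gives $\theta\beta'm\leqslant\frac{\theta}{2}\log\cosh m+40\beta^2/M$. The last two inequalities add up to (\ref{eq:goal}).
\end{proof}

\end{document}
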